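\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{clry}{Corollary}
\newtheorem{lem}{Lemma}

\title{Stopping Early in Distributed Gradient Descent with Balanced Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient codes allow a taskmaster to recover an exact gradient without hearing from every machine. The Reed--Solomon scheme of Halbawi et al.\ places the data according to a balanced mask and waits for $f$ of the $n$ machines, the least number possible against adversarial stragglers. We ask how long the taskmaster has to wait, on the same mask and with the same guarantee, when the machines return in random order. Suppose that each machine holds a fraction $b/q$ of the data, in lowest terms, and that $q=mb+r$ with $0<r<b$. With one linear combination per machine, we show that the least expected number of machines is $\Theta_m(\min\{q^{1-1/(m+1)},\,q^{1-1/m}r^{1/(2m)}\})$ if $n=q$, and $\Theta_m(\sqrt{q-b})$ if $n$ is any larger multiple of $q$. For loads up to $1/3$, we also find the exact message length needed to stop as soon as the returned machines cover the data. It is a piecewise linear version of $\log_2(b+1)$, and nonlinear encoding does not reduce it. As a consequence we obtain, in the same range, the optimal ratio of linear secret sharing for consecutive participants on a circle.
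\end{abstract}

\section{Introduction}
When gradient descent runs on a cluster, every iteration ends with a wait for slow machines. Gradient coding \cite{tandon} shortens this wait by storing each chunk of data several times and having each machine return a linear combination of its partial gradients. Halbawi, Azizan-Ruhi, Salehi and Hassibi \cite{halbawi} build such codes for $n$ machines, $k$ chunks and $w$ chunks per machine in two steps. They first choose a \emph{balanced mask}, which says where the data goes, and then fill its columns with Reed--Solomon codewords. Any $f=n-\floor{nw/k}+1$ machines suffice, and no scheme can guarantee fewer. To tune the parameters, they model the delays as independent Pareto variables and charge each iteration the $f$th smallest delay.

Under this model the machines return in uniformly random order, and typically every chunk has been processed long before the $f$th arrival. The Reed--Solomon code cannot profit from this. If $n=k$ and $\gcd(k,w)=1$, for instance, no set of fewer than $f$ machines determines the gradient. One may wonder whether the fault lies with the coefficients or with the mask. \emph{If the balanced mask and its worst-case guarantee are kept, how early can the taskmaster stop?}

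We show that better coefficients make the wait sublinear, but that the mask imposes a polynomial floor whose exponent depends on the arithmetic of $n$, $k$ and $w$. For example, let $n=k$, $\gcd(k,w)=1$ and $w/k\approx0.3$. The Reed--Solomon code waits for about $0.7n$ machines, while the best code waits for $\Theta(n^{3/4})$ on average. If the number of machines is doubled, with $k$ and $w$ unchanged, the best code waits for only $\Theta(\sqrt n)$. Longer messages remove the floor, and we compute the length needed never to wait for an unnecessary machine.

\subsection{Related Work}
The cyclic codes of \cite{tandon,raviv} and the codes of \cite{halbawi} are designed for the worst case, and their decoders use $f$ machines. Fractional repetition \cite{tandon} usually stops much earlier, but needs $w\mid k$. Its binary extensions \cite{charalambides,ouazzou} give up equal loads. Li et al.\ \cite{li} study the average number of machines and reduce it with a random placement that has no worst-case guarantee. Closest to our question, Ozfatura et al.\ \cite{ozfatura} observe that codes with the same threshold can differ on average, and improve the average by clustering and by sending several messages. Ramamoorthy et al.\ \cite{ramamoorthy} stop once the data is covered, but tell the machines who has finished before they encode. We know of no earlier sublinear code, or matching lower bound, for general balanced masks.

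Our second result bears on the consecutive access structures of Herranz and S\'aez \cite{herranz}. Julsgaard and Kapre \cite{julsgaard} describe the current results on a circle. These include the exact linear ratio $8/5$ for runs of five among seven participants, and Jung's lower bound $79/36$, valid for general schemes, for runs of five among at least twenty.

Several of our tools are borrowed. Grouping machines by residue classes appears in \cite{charalambides,ouazzou}, and repeating blocks while keeping adjacent rows independent appears in \cite{vaddi}. Coding across the coordinates of a gradient is due to Ye and Abbe \cite{ye} and parallels Stinson's decomposition method \cite{stinson}. Tree packings were used to bound network reliability by Polesskii \cite{polesskii}, and our count of short circuits adapts Karger's count of small cuts \cite{karger}. The passage to secret sharing is the usual linear duality \cite{jackson}.

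\subsection{Statement of Contributions}
\begin{enumerate}
\item We construct codes with the mask, message length and threshold of \cite{halbawi} that decode after $o(n)$ arrivals on average when the load is bounded away from zero.
\item We prove matching lower bounds, up to a factor that depends only on $\floor{k/w}$ (Proposition~\ref{prop:wait}). The main step is a sharp estimate for the first linear dependence in a random sample of vectors (Lemma~\ref{lem:dep}).
\item For $w/k\le1/3$, we determine exactly how much each machine must send if every covering set of machines is to decode (Proposition~\ref{prop:cover}).
\end{enumerate}
Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:codes} and~\ref{sec:dec} give the codes and their decoders, and Section~\ref{sec:time} states the optimality results. Section~\ref{sec:num} evaluates an example and Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

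\section{Preliminaries}\label{sec:prelim}
\subsection{Problem Setup}
Chunk $j$ has a partial gradient $g_j$, a row vector of length $p$, and the taskmaster wants $\nabla L=\sum_jg_j$. As in the main text of \cite{halbawi}, we assume that $d=nw/k$ is an integer. Column $j$ of the balanced mask $\M\in\{0,1\}^{n\times k}$ has its ones in rows $jd,\dots,jd+d-1$ modulo $n$.

An \emph{encoding matrix} is a complex matrix $\B$ that vanishes wherever $\M$ does. Machine $i$ returns $c_i=\sum_j\B_{i,j}g_j$. A set of machines \emph{decodes} if the span of its rows contains the all-one vector $\one$. It \emph{covers} if its members hold every chunk between them, which is necessary for decoding. We call $\B$ \emph{threshold-optimal} if every set of $f=n-d+1$ machines decodes. Such a matrix has at least $d$ nonzero entries in each column, so its support is all of $\M$.

\begin{defn}[Waiting Count]
Let the machines return in uniformly random order. The waiting count $\tau(\B)$ is the expected number that have returned when they first decode (infinite if they never do). Its minimum over threshold-optimal $\B$ is $\tau^*$.
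\end{defn}

\subsection{Structure of the Mask}
Write
\begin{equation}
\alpha=\frac wk=\frac bq,\quad\gcd(b,q)=1,\qquad q=mb+r,\quad 0\le r<b,\qquad z=q-b,\qquad \rho=\frac nq .
\end{equation}
Then $\rho$ is an integer and $d=\rho b$. The case $r=0$ is fractional repetition, where every covering set decodes, so we assume $r\ge1$. Subscripts on $O$, $\Omega$ and $\Theta$ list the parameters on which constants may depend, and $(x)_q$ denotes $x$ modulo $q$.

Give machine $i$ the \emph{type} $\floor{i/\rho}\in\ZZ_q$. Column $j$ is supported on the types $jb,\dots,jb+b-1$, and $jb$ takes every value in $\ZZ_q$. Chunks with equal supports can be added together in a construction, and all but one of them can be set to zero in a lower bound. We may therefore take $k=q$. After relabeling the chunks,
\[
\text{type $i$ holds the window }\cW_i=\{i,\dots,i+b-1\},\qquad
\text{chunk $j$ is held by }\cS_j=\{j-b+1,\dots,j\},
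\]
with indices in $\ZZ_q$.

A \emph{layer} consists of one machine of each type. If the machines are split into $\rho$ layers and each uses a threshold-optimal $q\times q$ matrix, then the whole code is threshold-optimal. Indeed, $\rho b-1$ stragglers leave some layer with at most $b-1$ of them.

\section{Code Construction}\label{sec:codes}
\subsection{Reed--Solomon Codes with Repeated Points}\label{sec:rep}
We begin with $n=q$. The machines are grouped into $b+r$ \emph{bundles}, each of which acts as one Reed--Solomon symbol, and evaluation points are reused among the bundles. For example, if $n=k=8$ and $w=3$, the bundles are
\[
\{0\},\ \{1\},\ \{2,5\},\ \{3,6\},\ \{4,7\},\qquad\text{with points }0,1,0,1,4.
\]
Two bundles with the same point will decode. Thus $\{0,2,5\}$ decodes, although $f=6$.

In general, let $h=\floor{b/r}$. Machine $i$ belongs to bundle $\pi(i)$, and bundle $u\in\{0,\dots,b+r-1\}$ has point $x_u$, where
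\begin{equation}
\pi(i)=\begin{cases}i,&0\le i<r,\\ r+(i-r)_b,&r\le i<q,\end{cases}
\qquad
x_u=\begin{cases}(u)_r,&u<(h+1)r,\\ u,&\text{otherwise.}\end{cases}
\end{equation}
Each of the points $0,\dots,r-1$ is shared by one bundle of size one and $h$ bundles of size $m$.

\begin{lem}\label{lem:window}
For every $j$, the map $\pi$ is injective on $\cS_j$, and the $r$ bundles outside $\pi(\cS_j)$ have distinct points.
\end{lem}

This makes the interpolation in Algorithm~\ref{alg:rep} possible.

\begin{algorithm}[H]
\caption{\textsc{RepeatedPointMatrix}($q,b$)}\label{alg:rep}
\begin{algorithmic}
\State $\B\gets\mathbf 0_{q\times q}$, \quad $\zeta\gets2^{1/(b+r)}$
\For{$j=0$ to $q-1$}
\State $P_j\gets$ the polynomial of degree less than $r$ with $P_j(x_u)=\zeta^u$ for all $u\notin\pi(\cS_j)$
\State $\B_{i,j}\gets\zeta^{\pi(i)}-P_j(x_{\pi(i)})$ for all $i\in\cS_j$
\EndFor
\State \Return $\B$
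\end{algorithmic}
\end{algorithm}

\subsection{Paired Layers}\label{sec:pair}
If $n\ge2q$, two machines of the same type can use different rows. We arrange for their difference to be a plain sum of chunks. The next lemma provides the freedom to do so.

\begin{lem}\label{lem:complete}
Fix a set $T$ of $z$ types. There is a nonzero polynomial $\Delta$ in the $zb$ mask entries of these rows such that any choice of entries with $\Delta\ne0$ extends to a threshold-optimal $q\times q$ matrix.
\end{lem}

Cut $\ZZ_q$ into at most $2m+2$ arcs of length at most $\ceil{b/2}$, called \emph{blocks}. Every block lies in at least $b/2$ windows. Suppose that $m\ge2$ and $\sigma=\floor{b/(4m+4)}\ge1$. Assign to each block $\sigma$ types whose windows contain it, using no type twice. A greedy choice works, because at most $b/2$ types are used in all. As $b/2\le z$, these types lie in a set $T$ of size $z$.

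Let $\mathbf\Phi$ have rows indexed by $T$, with row $i$ equal to the indicator vector of the block assigned to $i$, or zero if there is none. Draw the mask entries of $\B_T$ as independent Gaussians. With probability one, $\Delta(\B_T)\Delta(\B_T+\mathbf\Phi)\ne0$. Extend $\B_T$ and $\B_T+\mathbf\Phi$ to threshold-optimal matrices $\B$ and $\B'$. Use $\B$ on $\ceil{\rho/2}$ layers and $\B'$ on the rest.

If $m=1$ or $\sigma=0$, we use Algorithm~\ref{alg:rep} on every layer instead.

\subsection{Nested Evaluations of Partial Sums}\label{sec:nest}
Our last code has longer messages and decodes from every covering set. Let
\begin{equation}
\Lambda(N)=u-1+N/2^u\quad\text{for }2^u\le N\le2^{u+1},\qquad \beta(x)=2^{-\ceil{\log_2(x+1)}},
\end{equation}
where $u$ and $x$ are nonnegative integers. Thus $\Lambda$ interpolates $\log_2$ linearly between powers of two. For integers $N$,
\begin{equation}\label{eq:Lam}
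\Lambda(N)=1+\tfrac12\Lambda(\floor{N/2})+\tfrac12\Lambda(\ceil{N/2})\quad(N\ge2),\qquad
\sum_{x<N}\beta(x)=1+\tfrac12\Lambda(N)\quad(N\ge1).
\end{equation}
The first identity holds because $\Lambda(N)=1+\Lambda(N/2)$, and the second follows by comparing increments. Put $N=\ell+1$. As $x$ runs from $0$ to $\ell$, the number $\min(x,\ell-x)$ runs once through $[0,\floor{N/2})$ and once through $[0,\ceil{N/2})$. Hence, for all $\ell\ge0$,
\begin{equation}\label{eq:beta}
\sum_{x=0}^{\ell}\beta(\min(x,\ell-x))=1+\Lambda(\ell+1),\qquad
\sum_{x=0}^{\ell}\beta(\max(x,\ell-x))=1,
\end{equation}
where the second identity uses that the two sums add up to $2\sum_{x\le\ell}\beta(x)$.

Let $Q=2^{\ceil{\log_2(b+1)}}$ and suppose that $Q\mid p$. Split a vector of length $p$ into $Q$ pieces and regard them as the coefficients of a polynomial of degree less than $Q$. Give each $t\in\ZZ_q$ a list of $Q$ evaluation points, with all $qQ$ points distinct. Write $g[i,t)=g_i+\dots+g_{t-1}$.

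For each $x=1,\dots,b$, a machine of type $i$ sends the values of $g[i,i+x)$ at the first $Q\beta(\min(x,b-x))$ points of list $i+x$. The term $x=0$ is zero and need not be sent. By \eqref{eq:beta}, the message has length $\Lambda(b+1)p$. For $b=3$, it consists of half of $g_i$, half of $g_i+g_{i+1}$, and all of $g_i+g_{i+1}+g_{i+2}$, in coded form.

\section{Efficient Online Decoding}\label{sec:dec}
\paragraph{Repeated points.}
By Lemma~\ref{lem:window}, the rows of bundle $u$ add up to $\zeta^u-P_j(x_u)$ in every column $j$. So once a bundle is \emph{complete}, meaning that all its machines have returned, the taskmaster knows
\[
C_u=\zeta^u\,\nabla L-P(x_u),\qquad\text{where }P=\sum_jP_jg_j\text{ has degree less than }r.
\]
If two complete bundles $u,v$ share a point, then $\nabla L=(C_u-C_v)/(\zeta^u-\zeta^v)$. If a set $U$ of $r+1$ complete bundles has distinct points, the weights $\lambda_u=\prod_{v\in U\setminus\{u\}}(x_u-x_v)^{-1}$ annihilate $P$, so
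\[
\nabla L=\sum_{u\in U}\lambda_uC_u\Big/\sum_{u\in U}\lambda_u\zeta^u .
\]
The denominator is nonzero because the $\lambda_u$ are nonzero rationals and $\zeta$ has degree $b+r$ over $\mathbb Q$.

Any $b-1$ stragglers leave at least $r+1$ bundles complete, so the code is threshold-optimal. Finding the decoding vector costs $O(1)$ operations per arrival and $O(r^2)$ at the end. Since $r<f$, this is within the $O(f^2)$ of \cite{halbawi}.

\paragraph{Paired layers.}
If both versions of an assigned type have returned, their difference is the sum over its block. The taskmaster stops when it has all the block sums, or when some layer has $z+1$ returned machines. In the second case it solves a linear system.

\paragraph{Nested evaluations.}
Suppose that the returned machines cover. List their types in cyclic order. Two neighbors in this list can be written as integers $i<j\le i+b$. Put $\ell=i+b-j$ and let $0\le x\le\ell$. On list $j+x$, the taskmaster knows $g[j,j+x)$ at the first $Q\beta(x)$ points and $g[i,j+x)$ at the first $Q\beta(\ell-x)$ points. It therefore knows their difference $g[i,j)$ at $Q\beta(\max(x,\ell-x))$ points of that list. By \eqref{eq:beta} this gives $Q$ distinct points in total, and $g[i,j)$ can be interpolated. These sums add up to $\nabla L$ around the circle.

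\section{Analysis of Total Waiting Time}\label{sec:time}
The codes of Sections~\ref{sec:rep} and~\ref{sec:pair} have waiting counts of the best possible order.

\begin{prop}\label{prop:wait}
For every balanced mask with $k\mid nw$ and $w\nmid k$,
\[
\tau^*=\begin{cases}
\Theta_m\Big(\min\big\{q^{1-\frac1{m+1}},\ q^{1-\frac1m}\,r^{\frac1{2m}}\big\}\Big),&n=q,\\[1ex]
\Theta_m\big(\sqrt{q-b}\,\big),&n\ge2q.
\end{cases}
\]
The lower bounds hold for every matrix whose support is exactly $\M$, threshold-optimal or not.
\end{prop}

To explain the lower bound, let $\eta(X)=|X|-\operatorname{rank}X$ be the \emph{nullity} of a family $X$ of vectors. A decoding set of rows is dependent modulo $\one$. On the other hand, the mask forces $\eta(X)\le\alpha|X|$ modulo $\one$ for every set $X$ of rows in a layer. The next lemma shows that this condition alone delays the first dependence.

\begin{lem}\label{lem:dep}
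Let $m\ge1$ be an integer and $0<\delta\le1$. Suppose that a family of $q$ vectors satisfies $\eta(X)\le|X|/(m+\delta)$ for every subfamily $X$. If each vector is kept independently with probability $\theta$, the kept vectors are dependent with probability
\[
O_m\big(q\,\theta^{m+1}+q\,\theta^{2m}/\delta\big).
\]
\end{lem}

Waiting counts translate into time under the model of \cite{halbawi}, in which the delays are independent and $\Pr(T_{\rm delay}>t)=(t_0/t)^\xi$ for $t\ge t_0$.

\begin{clry}\label{cor:pareto}
If $d\ge1+1/\xi$, a threshold-optimal matrix $\B$ has expected delay $t_0\big(1+\Theta_{m,\xi}(\tau(\B)/n)\big)$.
\end{clry}

For fixed $m$ and $\xi$, the best expected delay thus tends to $t_0$, at the rate $\tau^*/n$. The corresponding limit for the scheme of \cite{halbawi} is $t_0\alpha^{-1/\xi}$.

\subsection{Stopping at the First Cover}
Each block of Section~\ref{sec:pair} is held in full by at least a fraction $1/(2m+2)$ of the machines. By the coupon collector bound, the data is covered after $O(m\log(m+1))$ arrivals on average, whatever $n$ and $q$ are. No scheme can stop before that moment. The next result gives the price of always stopping then.

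\begin{prop}\label{prop:cover}
If $Q\mid p$, messages of length $\Lambda(b+1)p$ suffice to recover $\nabla L$ from every covering set. Conversely, let $q\ge3b-1$. If messages of length $\mu p$ allow recovery from every covering set, then
\[
\mu\ge\Lambda(b+1).
\]
The converse holds for linear encoders over any field, and for arbitrary encoding functions when the gradients and messages are vectors over a finite field.
\end{prop}

The proof applies to the windows $\cW_i$ whether or not $b$ and $q$ are coprime, and it has the following consequence. In a linear secret sharing scheme, the secret and the shares are linear images of a uniform vector over a finite field. Qualified sets determine the secret, and other sets learn nothing about it. The \emph{information ratio} is the length of the longest share divided by the dimension of the secret.

\begin{clry}\label{cor:ss}
Let $b\ge2$ and $q\ge3b-1$. Seat $q$ participants on a circle, and call a set qualified if it contains $b$ consecutive participants. Over every finite field, the least information ratio of a linear scheme is $\Lambda(b+1)$.
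\end{clry}

For $b=2$ this is the known ratio $3/2$ of a cycle \cite{stinson}. For $b=3,4,5$ it is $2$, $9/4$ and $5/2$. Some condition on $q$ is needed, since the ratio is $8/5$ for $b=5$ and $q=7$ \cite{julsgaard}.

\section{Numerical Results}\label{sec:num}
The experiment in \cite{halbawi} has $n=80$ and $f=68$. We evaluate our formulas for $k=80$ and $w=13$, which give this threshold. Here $m=6$, $r=2$ and $h=6$. Suppose that each machine has returned independently with probability $\theta$. Each of the two repeated points has no complete bundle with probability $p_0$, and exactly one with probability $p_1$, where
\[
p_0=(1-\theta)(1-\theta^6)^6,\qquad p_1=\theta(1-\theta^6)^6+6(1-\theta)\theta^6(1-\theta^6)^5 .
\]
One further bundle of size six has a point of its own. By \eqref{eq:label} below, the decoder of Section~\ref{sec:dec} waits on average for
\[
81\int_0^1\big[(p_0+p_1)^2-\theta^6p_1^2\big]\,d\theta\approx52.1
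\]
machines, and never for more than $68$. Stopping at the first cover requires messages of length $\Lambda(14)p=3.75p$, against $13p$ for sending the partial gradients separately.

\section{Conclusion}\label{sec:concl}
On a balanced mask, the worst-case threshold says little about the typical wait. We determined the order of the best waiting count with one linear combination per machine, and the exact message length at which every covering set decodes for loads up to $1/3$. Our lower bounds concern this mask, and other placements may do better. We worked in exact arithmetic, did not optimize the dependence on $m$, and did not treat the case $k\nmid nw$.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:window}}
If $\cS_j$ avoids $[0,r)$, it is an interval of $b$ integers in $[r,q)$, and $\pi$ maps it bijectively onto $[r,r+b)$. Otherwise it is represented by an interval of integers in $(-b,r+b)$. On that range $\pi((i)_q)\equiv i\pmod{b+r}$. This is clear for $i\ge0$, and for $i<0$ we have $\pi(q+i)=r+(mb+i)_b=r+b+i$.

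In both cases $\pi(\cS_j)$ is an arc of $b$ elements of $\ZZ_{b+r}$, so its complement is an arc of $r$ elements. Two bundles $u<v$ with the same point satisfy $r\le v-u\le hr\le b$. Their cyclic distance is therefore at least $r$, and they cannot both lie in the complement. $\square$

\subsection{Proof of Lemma~\ref{lem:complete}}
We first record a fact that also underlies the lower bounds.

\begin{lem}\label{lem:echelon}
Let $\B$ be a $q\times q$ matrix whose $i$th row has support exactly $\cW_i$. For every $j$, the $z$ rows outside $\cS_j$ are independent modulo $\one$. Consequently $\eta(X)\le|X|b/q$ for every set $X$ of rows taken modulo $\one$.
\end{lem}
\textit{Proof.} Order the columns as $j,j+1,\dots,j+q-1$. The vector $\one$ and the rows $j+1,\dots,j+z$ have their first nonzero entries in the distinct columns $j,j+1,\dots,j+z$, so they are independent. Hence $\eta(X)\le|X\cap\cS_j|$, and we average over $j$. $\square$

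\medskip
Let $\B^{\rm RS}$ be the $q\times q$ matrix of \cite{halbawi}. Its column $j$ lists the values, at the $q$th roots of unity, of the polynomial of degree $z$ that has constant term $1$ and vanishes at the positions outside $\cS_j$. Thus $\B^{\rm RS}=\mathbf{GT}$, where $\mathbf G$ is a $q\times(z+1)$ Vandermonde matrix and the first row of $\mathbf T$ is $\one$.

By Lemma~\ref{lem:echelon}, $\mathbf T$ has rank $z+1$. The vector $\one$ corresponds to evaluation at the additional point $0$. So any $z+1$ vectors among $\one$ and the rows of $\B^{\rm RS}$ form a basis of the row space $R$. In particular, fewer than $f=z+1$ rows never decode. In the column order $i,\dots,i+q-1$, the basis rows $i,\dots,i+z$ have distinct last nonzero positions, and only row $i$ ends inside $\cW_i$. Hence the vectors of $R$ supported in $\cW_i$ are the multiples of row $i$.

Now let $\mathbf A$ be the $(z+1)\times q$ matrix formed by $\one$ and the variable rows indexed by $T$. For $i\in T$, let $\mathbf y_i$ be the unit vector that selects row $i$ of $\mathbf A$. For $i\notin T$, let $\mathbf y_i$ be the vector of signed maximal minors of the $(z+1)\times z$ submatrix on the columns outside $\cW_i$. In either case $\mathbf y_i\mathbf A$ is supported in $\cW_i$. Let $\Delta$ be the product of the determinants of all sets of $z+1$ vectors $\mathbf y_i$. If $\Delta\ne0$, any $z+1$ of the rows $\mathbf y_i\mathbf A$ span the row space of $\mathbf A$, which contains $\one$. These rows form the required extension.

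To see that $\Delta$ is a nonzero polynomial, substitute the rows of $\B^{\rm RS}$. The rows of $\mathbf A$ are then a basis of $R$, and each submatrix above has a one-dimensional left kernel. So $\mathbf y_i\ne0$, and $\mathbf y_i\mathbf A$ is a nonzero multiple of row $i$ of $\B^{\rm RS}$. Any $z+1$ of these are independent, which gives $\Delta\ne0$. $\square$

\subsection{Proof of Lemma~\ref{lem:dep}}
For a subfamily $X$, let $D(X)$ be the space of linear dependencies supported on $X$. It has dimension $\eta(X)$. The \emph{core} $Y(X)$ is the union of their supports. Partition the core into \emph{series classes}, placing two elements together if their coordinate functionals on $D(X)$ are proportional.

For $K$ disjoint from $Y$, write $\eta_Y(K)=\eta(Y\cup K)-\eta(Y)$ for the nullity of $K$ modulo the span of $Y$. A \emph{circuit modulo $Y$} is a minimal such $K$ with $\eta_Y(K)>0$.

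Deleting an element $e$ of a series class $K$ replaces $D(X)$ by the kernel of its functional. Therefore
\begin{equation}\label{eq:series}
Y(X-e)=Y(X\setminus K)=Y(X)\setminus K,\qquad K\text{ is a circuit modulo }Y(X\setminus K).
\end{equation}
The plan is to show that few elements of a random core lie in short series classes. This forces the core to shrink quickly as $\theta$ decreases.

\paragraph{Step 1: a first estimate.}
Let $X$ be the random subfamily, and put $\phi(\theta)=\E\,\eta(X)$ and $y(\theta)=\E|Y(X)|$. Each of these bounds the probability of dependence. For any set function $\psi$, differentiating gives the Margulis--Russo identity $\theta\frac d{d\theta}\E\psi(X)=\E\sum_{e\in X}(\psi(X)-\psi(X-e))$. With \eqref{eq:series}, this yields
\begin{equation}\label{eq:russo}
\theta\phi'=y,\qquad \theta y'=\E\sum_K|K|^2,
\end{equation}
where $K$ ranges over the series classes.

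Since $\eta(X)=\eta(Y(X))\le|Y(X)|/m$, we have $\theta\phi'\ge m\phi$. So $\phi/\theta^m$ is nondecreasing, and $\phi(1)\le q$. Since $\theta y'\ge y$, the function $\phi'=y/\theta$ is also nondecreasing. Hence
\begin{equation}\label{eq:first}
\phi(\theta)\le q\theta^m,\qquad y(\theta)\le\phi(2\theta)\le q(2\theta)^m\quad(\theta\le\tfrac12).
\end{equation}
Put $\theta_1=\delta^{1/m}/2$. For $\theta\ge\theta_1$ we have $q\theta^m\le2^mq\theta^{2m}/\delta$, and the lemma follows. From now on let $0<\theta\le\theta_1$.

\paragraph{Step 2: counting short circuits.}
Let $\gamma=m-\frac14$. For each set $Y$, fix a set $\widehat Y\supseteq Y$ that maximizes $\gamma\eta(U)-|U|$ over all $U\supseteq Y$. Then
\[
-|Y|\le\gamma\eta(\widehat Y)-|\widehat Y|\le-|\widehat Y|/(4m).
\]
Together with a comparison of $\widehat Y$ and its supersets, this gives
\begin{equation}\label{eq:hat}
|\widehat Y|\le4m|Y|,\qquad \eta_{\widehat Y}(U)\le|U|/\gamma\quad\text{for all $U$ disjoint from }\widehat Y.
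\end{equation}
In particular, circuits modulo $\widehat Y$ have at least $m$ elements. Call a set \emph{short} if it has at most $2m-1$ elements. We claim that
\begin{equation}\label{eq:count}
\text{any set $V$ disjoint from $\widehat Y$ contains at most $2|V|$ short circuits modulo $\widehat Y$.}
\end{equation}

This is trivial for $m=1$. For $m\ge2$ we use Edmonds' theorem \cite{edmonds}: a nonnegative vector $x$ with $\sum_{e\in U}x_e\le\operatorname{rank}U$ for all $U$ is a convex combination of indicators of independent sets. By \eqref{eq:hat}, it applies modulo $\widehat Y$ to the constant vector $1-1/\gamma$ on $V$. Extending the independent sets, we get a random basis $I$ of $V$ modulo $\widehat Y$ that misses each element with probability at most $1/\gamma$.

A short circuit $K\subseteq V$ has $|K\setminus I|\ge1$ and $\E|K\setminus I|\le(2m-1)/\gamma=2-1/(2\gamma)$. So $|K\setminus I|=1$ with probability at least $1/(2\gamma)$. For each $e\in V\setminus I$, the set $I+e$ contains just one circuit. The number of short circuits is therefore at most $2\gamma\,\E|V\setminus I|\le2|V|$, which proves \eqref{eq:count}.

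Next, let $V(Y)$ be the union of the circuits modulo $Y$ of size exactly $m$. Build this union one circuit at a time, each bringing a new element, and suppose that it takes $t$ steps. Each step raises the nullity of the union with $Y$ by at least one and its size by at most $m$. The hypothesis gives $(m+\delta)t\le|Y|+mt$. Therefore
\begin{equation}\label{eq:V}
|V(Y)|\le mt\le m|Y|/\delta .
\end{equation}

\paragraph{Step 3: counting short series classes.}
Put $\lambda=\theta/(1-\theta)\le2\theta\le1$. For any fixed set $K$ and any property $\mathcal P$,
\begin{equation}\label{eq:switch}
\Pr\big(K\subseteq X,\ \mathcal P(X\setminus K)\big)=\lambda^{|K|}\Pr\big(K\cap X=\emptyset,\ \mathcal P(X)\big).
\end{equation}
Let $K$ be a short series class of $X$, and write $Y=Y(X\setminus K)$. There are two cases.

Suppose that $K$ meets $\widehat Y$. By \eqref{eq:series}, it contains an element $e$ with $e\in\widehat{Y(X-e)}$. Applying \eqref{eq:switch} to singletons and using \eqref{eq:hat}, the expected number of such $e\in X$ is at most $4m\lambda y$.

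Suppose that $K$ avoids $\widehat Y$. By \eqref{eq:series}, each element of $K$ is spanned by $\widehat Y$ and the rest of $K$. By \eqref{eq:hat}, $\eta_{\widehat Y}(K)<2$. So $K$ is a circuit modulo $\widehat Y$, and $|K|\ge m$. If $|K|=m$, then also $K\subseteq V(Y)$. By \eqref{eq:count}, \eqref{eq:V} and \eqref{eq:switch}, the expected number of these classes is at most $2m\lambda^my/\delta$. The short classes with $|K|>m$ exist only when $m\ge2$, and by \eqref{eq:count} and \eqref{eq:switch} they contribute at most $2q\lambda^{m+1}$.

\paragraph{Step 4: integration.}
Every class satisfies $|K|^2\ge2m|K|-m^2$, and a class that is not short satisfies $|K|^2\ge2m|K|$. By \eqref{eq:russo} and Step 3, there is $C=C(m)$ with
\[
\theta y'\ge\big(2m-C\theta-C\theta^m/\delta\big)y-Cq\theta^{m+1},
\]
where the last term is absent if $m=1$. Let $J(\theta)=C\theta+C\theta^m/(m\delta)$, which lies in $[0,C]$ for $\theta\le\theta_1$. The function $\Psi=y\,\theta^{-2m}e^{J}$ satisfies $\Psi'\ge-Ce^Cq\theta^{-m}$ if $m\ge2$, and $\Psi'\ge0$ if $m=1$.

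By \eqref{eq:first}, $y(\theta_1)\le q\delta$, so $\Psi(\theta_1)=O_m(q/\delta)$. Integrating from $\theta$ to $\theta_1$ gives $\Psi(\theta)=O_m(q/\delta+q\theta^{1-m})$. Hence $y(\theta)=O_m(q\theta^{2m}/\delta+q\theta^{m+1})$. $\square$

\subsection{Proof of Proposition~\ref{prop:wait}}
Give the machines independent uniform labels in $[0,1]$ and let them return in increasing order. Let $X_\theta$ be the set with labels at most $\theta$, and let $\theta^*$ be the least $\theta$ for which $X_\theta$ decodes. The order of arrival is independent of the sorted labels, and the $t$th smallest label has mean $t/(n+1)$. So
\begin{equation}\label{eq:label}
\tau(\B)=(n+1)\,\E\theta^*=(n+1)\int_0^1\Pr(X_\theta\text{ does not decode})\,d\theta .
\end{equation}

\paragraph{Lower bound for $n=q$.}
A decoding set is dependent modulo $\one$. By Lemma~\ref{lem:echelon}, we may apply Lemma~\ref{lem:dep} with $\delta=r/b\ge r/q$. For a small enough $c=c(m)>0$ and
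\[
\theta=c\min\big\{q^{-1/(m+1)},\,(r/q^2)^{1/(2m)}\big\},
\]
the set $X_\theta$ decodes with probability at most $1/2$. Then \eqref{eq:label} gives $\tau(\B)\ge q\theta/2$, as required.

\paragraph{Lower bound for $n\ge2q$.}
Consider the first $t\le z$ arrivals. Two of them share a type with probability at most $\binom t2/q$. Given that none do, they are distributed as the first $t$ machines, in random order, of a uniformly chosen layer.

Fix that layer and work modulo $\one$. By Lemma~\ref{lem:echelon}, the span of $u$ independent rows contains at most $uq/z$ rows of the layer. For $u\le z$, the next row falls in that span with probability at most $(uq/z-u)/(q-u)\le u/z$. So the first $t$ arrivals decode with probability at most $\binom t2(1/q+1/z)\le t^2/z$, and
\[
\tau(\B)\ge\sum_{0\le t\le\sqrt z}(1-t^2/z)\ge\tfrac23\sqrt z .
\]

\paragraph{Upper bound for $n=q$.}
Suppose that $X_\theta$ decodes with probability at least $\kappa$. The set $X_{t\theta}$ stochastically contains a union of $t$ independent copies of $X_\theta$, so $\Pr(\theta^*>t\theta)\le(1-\kappa)^t$ for integers $t\ge0$. Hence $\tau(\B)\le(n+1)\theta/\kappa$. For any $n$, it is thus enough to decode with constant probability. We use $1-e^{-x}\ge x/2$ on $[0,1]$, and $hr\ge b/2\ge q/(2m+2)$.

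Take the code of Algorithm~\ref{alg:rep} and put $\theta_2=(2h\sqrt r)^{-1/m}=O_m((\sqrt r/q)^{1/m})$. Split the $h+1$ bundles at a repeated point into two groups of at least $h/2$ each. At level $\theta_2$, each group contains a complete bundle with probability at least $1-e^{-1/(4\sqrt r)}\ge1/(8\sqrt r)$. So each of the $r$ repeated points, independently, allows decoding with probability at least $1/(64r)$. This gives $\tau=O(q\theta_2)$.

Now put $\theta_3=(hr)^{-1/(m+1)}=O_m(q^{-1/(m+1)})$, and suppose that $\theta_3<\theta_2$. Then $h\theta_3^m\le1$. At a repeated point, the singleton bundle and one of the other $h$ bundles are complete with probability at least $\theta_3\cdot h\theta_3^m/2=1/(2r)$. This gives $\tau=O(q\theta_3)$. In all cases $\tau=O(q\min\{\theta_2,\theta_3\})$.

\paragraph{Upper bound for $n\ge2q$.}
Suppose that $m\ge2$ and $\sigma\ge1$. Each of $\B$ and $\B'$ is used on at least $\rho/3$ layers. At level $1/(\rho\sqrt\sigma)$, a given version of a given type has returned with probability at least $1/(6\sqrt\sigma)$. Each block sum is then available with probability at least $1-e^{-1/36}$, independently over the at most $2m+2$ blocks. So $\tau=O_m(q/\sqrt\sigma)=O_m(\sqrt z)$, because $\sigma=\Omega_m(q)$ and $z\ge q/2$.

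In the remaining cases all layers use the same matrix. If $m=1$, then $\theta_2\le1/2$ and $r=z$. At level $2\theta_2/\rho$, each type is present independently with probability at least $\theta_2$, so $\tau=O(q\theta_2)=O(\sqrt z)$. If $\sigma=0$, then $q=O_m(1)$. At level $1/\rho$, all types are present with probability at least $2^{-q}$, so $\tau=O_m(1)$. $\square$

\subsection{Proof of Corollary~\ref{cor:pareto}}
A label $\theta$ corresponds to the delay $t_0(1-\theta)^{-1/\xi}$. The expected delay is therefore $t_0(1+\varepsilon)$, where
\[
\varepsilon=\frac1\xi\int_0^1v^{-1-1/\xi}\,\Pr(\theta^*>1-v)\,dv\ \ge\ \frac{\E\theta^*}{\xi}.
\]
Put $v_0=1/(2e(m+1))$. The range $v\ge v_0$ contributes $O_{m,\xi}(\E\theta^*)$. If $\theta^*>1-v$, then at least $d$ labels exceed $1-v$. This has probability at most $\binom ndv^d\le2^{-d}(v/v_0)^d$. As $d\ge1+1/\xi$, the range $v<v_0$ contributes $O_{m,\xi}(2^{-d})=O_{m,\xi}(1/n)$. Now apply \eqref{eq:label} and $\tau(\B)\ge1$. $\square$

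\subsection{Proof of Proposition~\ref{prop:cover}}
Sufficiency was shown in Sections~\ref{sec:nest} and~\ref{sec:dec}. For the converse, keep one layer. We first take a finite field $\FF$ and measure entropy in units of $p\log|\FF|$.

An arc of at least $b$ chunks is the union of the windows inside it. If we set the gradients on such an arc to zero, the machines with those windows send constants. Since $q\ge3b-1$, recovery from covering sets therefore implies:
\begin{enumerate}
\item[(i)] $c_i$ determines $g[i,i+b)$;
\item[(ii)] if $1\le\ell<b$ and $j=i+b-\ell$, then $(c_i,c_j)$ determines $g[i,j+b)$.
\end{enumerate}
The complementary arcs here have lengths $q-b\ge b$ and $q-2b+\ell\ge b$.

Let $Z_t$, $t\in\ZZ$, be independent and uniform in $\FF^p$. For each integer $i$, let $c_i$ be the message of type $(i)_q$ on the inputs $g_t=Z_{t+1}-Z_t$, $i\le t<i+b$. Put $A_i=(c_i,Z_i)$. Since $Z_i$ is independent of these differences, $H(A_i)=H(c_i)+1\le\mu+1$. By (i), $A_i$ determines $Z_{i+b}$.

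For $j$ as in (ii), the pair $(A_i,c_j)$ determines $Z_{j+b}$, and then $Z_j$ by (i). So $H(A_j\mid A_i)\le H(c_j)$, that is,
\begin{equation}\label{eq:mi}
I(A_i;A_j)\ge1 .
\end{equation}

We now locate this shared information along the windows. For $0\le x\le b$, define
\[
\omega_i(x)=I(A_i;Z_{i+x}\mid Z_i,\dots,Z_{i+x-1}),
\]
and set $\omega_i(x)=0$ for other $x$. Then $\sum_x\omega_i(x)=H(A_i)$ and $\omega_i(0)=\omega_i(b)=1$, and $\omega_i$ depends only on $(i)_q$. By the chain rule and the independence of the $Z_t$,
\[
H(A_i,A_j)=\sum_{t=i}^{j+b}I(A_i,A_j;Z_t\mid Z_i,\dots,Z_{t-1})\ge\sum_t\max\{\omega_i(t-i),\,\omega_j(t-j)\}.
\]
Subtracting this from $H(A_i)+H(A_j)$ and using \eqref{eq:mi}, we get
\begin{equation}\label{eq:min}
\sum_{x=0}^{\ell}\min\{\omega_j(x),\ \omega_i(b-(\ell-x))\}\ge1 .
\end{equation}

Let $\omega(x)$ be the average of $\frac12(\omega_i(x)+\omega_i(b-x))$ over $i\in\ZZ_q$. Average \eqref{eq:min} over $i$ and over the substitution $x\mapsto\ell-x$. Since the minimum is concave, $\sum_{x=0}^\ell\min\{\omega(x),\omega(\ell-x)\}\ge1$. In particular, $\sum_{x=0}^\ell\omega(\max(x,\ell-x))\ge1$. With $S(N)=\sum_{x<N}\omega(x)$ and $N=\ell+1$, this reads
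\[
2S(N)\ge1+S(\floor{N/2})+S(\ceil{N/2})\qquad(2\le N\le b).
\]
As $S(1)=1$, induction with \eqref{eq:Lam} gives $S(N)\ge1+\frac12\Lambda(N)$ for $1\le N\le b$. Finally, $\omega(x)=\omega(b-x)$, so
\[
\mu+1\ge\sum_{x=0}^b\omega(x)=S\big(\floor{\tfrac{b+1}2}\big)+S\big(\ceil{\tfrac{b+1}2}\big)\ge1+\Lambda(b+1).
\]

For linear encoders over any field, define $H$ as $1/p$ times the dimension of the span of the linear forms involved. This function is monotone and submodular, and it has the independence properties used above. The same proof applies. $\square$

\subsection{Proof of Corollary~\ref{cor:ss}}
A set $\cF$ covers exactly when its complement contains no $\cS_j$, that is, when its complement is unqualified.

Take a linear scheme with secret $\mathbf Pv\in\FF^p$, where $\mathbf P$ is onto, and shares $\mathbf L_iv$. Each $\cS_j$ is qualified, so $\mathbf P=\sum_i\mathbf R_{j,i}\mathbf L_i$ for some matrices with $\mathbf R_{j,i}=0$ when $i\notin\cS_j$. Let machine $i$ send $c_i=\sum_jg_j\mathbf R_{j,i}$, which is as long as share $i$. If $\cF$ covers, privacy gives a matrix $\mathbf N$ with $\mathbf{PN}=\mathbf I$ and $\mathbf L_i\mathbf N=0$ for $i\notin\cF$. Then $\sum_{i\in\cF}c_i\mathbf L_i\mathbf N=\sum_jg_j$. By Proposition~\ref{prop:cover}, the ratio is at least $\Lambda(b+1)$.

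Conversely, build the code of Section~\ref{sec:nest} over an extension of $\FF$ with at least $qQ$ elements, and write it over $\FF$ as $c_i=\sum_jg_j\mathbf R_{j,i}$. The dealer draws a secret $s$ and shares $s_i$ uniformly from the solutions of
\[
\sum_{i\in\cS_j}\mathbf R_{j,i}s_i=s\qquad\text{for all }j .
\]
Every qualified set recovers $s$. If $\cF$ covers, its decoder consists of matrices $\mathbf D_i$, zero outside $\cF$, with $\sum_i\mathbf R_{j,i}\mathbf D_i=\mathbf I$ for all $j$. Adding $(u,(\mathbf D_iu)_i)$ to a solution shifts the secret by an arbitrary $u$ and fixes the shares outside $\cF$. So the secret is uniform and independent of those shares. This scheme has ratio $\Lambda(b+1)$. $\square$

\end{document}
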